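\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Hcm}{H_{\mathrm{cm}}}
\newcommand{\Him}{H_{\mathrm{im}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Controlling Counterfactual Harm Without Monotonicity in\\ Decision Support Systems Based on Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

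\begin{document}
\maketitle

\begin{abstract}
A system that confines an expert to a small set of labels can raise accuracy and still turn some correct answers into wrong ones. Straitouri, Thejaswi and Gomez Rodriguez control the frequency of this counterfactual harm under one of two monotonicity assumptions. The first cannot be checked from their data and the second gives a loose bound. We show that neither is needed if calibration uses a study in which experts share instances and the prediction set is randomized. No expert sees an instance twice. Our procedure controls harm in finite samples for every structural causal model and every assignment of experts to instances. As the number of trials per expert and per instance grows, it recovers the largest set of thresholds that any valid procedure can certify. If the expert, the instance and the prediction set determine whether the answer is correct, this is the true harm-controlling set. In that case two trials per expert and per instance suffice, while one does not. For a fixed number of expert types, our rate in the number of trials per expert is optimal. Finally, with the same data as the earlier work and its weaker assumption, we replace its bound by the sharp one and attain it.
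\end{abstract}

\section{Introduction}

A clinician who considers a new diagnostic aid will want to know how many more patients it helps to diagnose. She will also want to know how many patients she would have diagnosed correctly without it and will now get wrong. The second number measures counterfactual harm~\cite{richens}. It is hard to learn because it involves two answers by one person to one case, and only one of them is observed.

The question is pressing for systems based on prediction sets, which obtain their gains by forbidding the expert to choose labels outside a shortlist~\cite{improving,designing}. Straitouri, Thejaswi and Gomez Rodriguez~\cite{source} calibrate such systems so that their expected harm is at most a given level $\alpha$. Their main theorem assumes \emph{counterfactual monotonicity}: removing wrong labels never spoils a correct answer. They point out that this cannot be verified, and give a second guarantee under \emph{interventional monotonicity}, which asks the same only on average. The second guarantee charges the system for every unaided mistake on an instance whose label it covers. As a result, they report it at levels $\alpha$ between $0.12$ and $0.24$, against $0.01$ and $0.05$ for the first.

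Without monotonicity, the strongest distribution-free guarantees we know of~\cite{ji,jin} target the Fr\'echet bound conditional on observed features~\cite{tian,kallus}. That bound is sharp for independent trials, yet it can equal $1/2$ when the harm is zero. In this work, we use the fact that trials in a human subject study are not independent. Each expert labels several instances and each instance is labeled by several experts. This overlap carries information about the unobserved characteristics of both, and it lets us certify harm levels below that bound.

\xhdr{Our contributions}
We first find the sharp upper bound $\bar H$ on harm in a randomized study with overlap. It needs no monotonicity, and it equals the harm if answers have no trial-to-trial noise (Proposition~\ref{prop:sharp}). In the noiseless case, we also express the harm through averages along cycles of the study (Proposition~\ref{prop:cycles}). Our main result is a procedure that controls harm in finite samples, simultaneously over all thresholds and for any design, and converges to $\bar H$ whenever the average degree of the design diverges (Theorem~\ref{thm:main} and Corollary~\ref{cor:largest}). Its validity never depends on the absence of noise. We then show that designs of degree two suffice in the noiseless case, that designs without cycles do not, and that our rate in the degree is optimal (Theorems~\ref{thm:two} and~\ref{thm:lower}). Lastly, we improve the interventional guarantee of~\cite{source} with no change of data or assumption (Corollary~\ref{cor:iid} and Proposition~\ref{prop:endpoint}).

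\xhdr{Further related work}
We draw on work about bounds on harm, conformal risk control, causal inference with outcome matrices, and matrix prediction.

Ji et al.~\cite{ji} observed that a learned choice between two valid bounds stays valid however poorly it is learned. Jin and Egami~\cite{jin} use a related idea to obtain exact conformal control of harm in randomized experiments. Our certificate rests on the same principle. Both papers condition on observed covariates of independent units, whereas we condition on latent ones. Other routes restrict the support of the potential outcomes~\cite{koch}, or build the prediction set after the human has made a proposal~\cite{noorani}.

Conformal risk control~\cite{crc} has been extended to nonmonotone losses~\cite{nonmono,aldirawi}. These extensions need the loss to be observed on the calibration data, so they do not reduce the gap between harm and an observable bound on it.

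Latent factor models are widely used to impute potential outcomes in panels~\cite{agarwal,athey}, and the mean of a densely observed exchangeable array can be estimated consistently with no smoothness assumption~\cite{chatterjee}. Consistency alone gives no guarantee at a finite sample size. Closest to our question, Auerbach and Cai~\cite{auerbach} bound the joint law of potential outcomes of pairs by comparing the spectra of two separate outcome matrices, and obtain point identification under rank invariance. We randomize individual entries of one matrix and need no such condition.

Several of our tools are borrowed. We score a learner on each trial before it sees that trial, as in progressive validation~\cite{blum}. The learner is an online matrix predictor~\cite{hazan} with the log-determinant regularizer of Christiano~\cite{christiano}; see also~\cite{moridomi}. Products along cycles are known to estimate spectral moments~\cite{kong,khetan}. Our tail bound follows those for read-$k$ families~\cite{finner,gavinsky}, and our lower bound is a second moment argument of the kind used for planted partitions~\cite{mossel}.

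\section{Decision support systems based on prediction sets}

We use the systems of~\cite{source}. An instance has features $x\in\mathcal X$ and a label $y\in\{1,\dots,L\}$, where $L\ge3$ is fixed. A fixed classifier gives scores $m_y(x)\in[0,1]$, which order the labels as $y_{(1)},\dots,y_{(L)}$ from highest to lowest, with a fixed rule for ties. Let $\Tcal_k(x)$ consist of the first $k$ labels. At threshold $\lambda\in[0,1]$, the expert must answer from
\[
\Ccal_\lambda(x)=\Tcal_{k_\lambda(x)}(x),\qquad k_\lambda(x)=1+\sum_{l=2}^L\one\{m_{y_{(l)}}(x)\ge1-\lambda\}.
\]
The size $k_\lambda(x)$ is nondecreasing and right-continuous in $\lambda$. Since $k_1(x)=L$, the threshold $\lambda=1$ leaves the expert unaided.

\section{Counterfactual harm in studies with shared experts and instances}\label{sec:model}

We describe one trial by a structural causal model (SCM) $\Mcal$:
\begin{equation}\label{eq:scm}
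X=f_X(V),\qquad Y=f_Y(V),\qquad \hat Y=f(U,V,W,\Ccal)\in\Ccal .
\end{equation}
Here $\Ccal$ is the set shown, $U$ describes the expert, $V$ the instance, and $W$ anything specific to the trial, such as a lapse of attention. These three variables are independent and unobserved. All spaces are standard Borel, and the measurable functions and the distributions are arbitrary. The SCM of~\cite{source} has one variable in place of the pair $(U,W)$, so Eq.~\ref{eq:scm} puts no further restriction on a single trial. Write
\[
S_k=\one\{f(U,V,W,\Tcal_k(X))=Y\},\qquad p_k(u,v)=P(S_k=1\mid U=u,V=v).
\]
We call $\Mcal$ \emph{noiseless} if $p_k(U,V)\in\{0,1\}$ almost surely for all $k$, as happens when $f$ ignores $W$.

\begin{definition}[Average counterfactual harm~\cite{source}]
The harm of threshold $\lambda$ and the largest harm-controlling set at level $\alpha$ are
\[
H(\lambda)=P(S_L=1,\ S_{k_\lambda(X)}=0),\qquad \Lambda(\alpha)=\{\lambda\in[0,1]:H(\lambda)\le\alpha\}.
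\]
\end{definition}

\begin{definition}[Study]
A design is a simple bipartite graph between experts and instances, fixed in advance. Its edges $e=(i,j)$ are the trials and are numbered $1,\dots,N$. Expert $i$, instance $j$ and trial $e$ receive mutually independent copies $U_i$, $V_j$ and $W_e$ of $U$, $V$ and $W$. We observe all $(X_j,Y_j)$ and, for each trial, a size $K_e$ and the answer $\hat Y_e=f(U_i,V_j,W_e,\Tcal_{K_e}(X_j))$. In a \emph{randomized} study, the $K_e$ are drawn independently and uniformly from $\{1,\dots,L\}$. In an \emph{unaided} study, all $K_e$ equal $L$.
\end{definition}

We write $d$ for the number of vertices, $\Delta$ for the maximum degree, and $D=N/d$ for half the average degree. Since the graph is simple, no pair of expert and instance is observed twice. Since the labels are known, a randomized study can be run on archived cases before deployment.

\xhdr{Comparison to the guarantees of Straitouri et al}
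Let
\[
\Hcm(\lambda)=P(S_L=1,\,Y\notin\Ccal_\lambda(X)),\qquad
\Him(\lambda)=\Hcm(\lambda)+P(S_L=0,\,Y\in\Ccal_\lambda(X)).
\]
Over the thresholds whose set contains $Y$, counterfactual monotonicity says that $S_{k_\lambda(X)}$ is nonincreasing in $\lambda$, and interventional monotonicity says the same of $\EE[S_{k_\lambda(X)}\mid X,Y]$. It is shown in~\cite{source} that the first gives $H=\Hcm$ and the second gives $H\le\Him$.

Their data are $N$ i.i.d.\ unaided triples $(X_e,Y_e,\hat Y_e)$. Let $N_1(\lambda)$ count those with $\hat Y_e=Y_e$ and $Y_e\notin\Ccal_\lambda(X_e)$, and $N_0(\lambda)$ those with $\hat Y_e\ne Y_e$ and $Y_e\in\Ccal_\lambda(X_e)$. For $\alpha\ge1/(N+1)$, they set
\[
\hat\lambda(\alpha)=\inf\{\lambda:N_1(\lambda)+1\le\alpha(N+1)\},\qquad
\check\lambda(\alpha)=\sup\{\lambda:N_0(\lambda)+1\le\alpha(N+1)\}.
\]
Conformal risk control~\cite{crc} gives, for every SCM,
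\begin{equation}\label{eq:crc}
\EE[\Hcm(\hat\lambda(\alpha))]\le\alpha .
\end{equation}
Under counterfactual monotonicity this controls harm, which is their Theorem~1. Under interventional monotonicity they fix $\alpha'\le\alpha$ and return $[\hat\lambda(\alpha'),\check\lambda(\alpha-\alpha')]$.

\section{Counterfactual harm without counterfactual monotonicity}

For randomized studies we make no assumption about $f$. An unaided study never shows a restricted set, so it needs some link between aided and unaided answers. We use the following one, which is implied by counterfactual monotonicity and compares only success probabilities.

\begin{assumption}[Individual monotonicity; unaided studies only]\label{asm:ind}
For each $\lambda$, we have $p_{k_\lambda(X)}(U,V)\ge p_L(U,V)$ almost surely on the event $Y\in\Ccal_\lambda(X)$.
\end{assumption}

The following notation lets us treat both kinds of study at once.
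\begin{center}
\begin{tabular}{lll}
\toprule
 & Randomized study & Unaided study\\
\midrule
Admissible SCMs & all & those satisfying Assumption~\ref{asm:ind}\\
$\rho$ & $L$ & $1$\\
$q_k$ & $p_k$ & $p_L$\\
$a_e$ & $L\,\one\{K_e=L,\ \hat Y_e=Y_j\}$ & $\one\{\hat Y_e=Y_j\}$\\
$b_{e,k}$ & $L\,\one\{K_e=k,\ \hat Y_e\ne Y_j\}$ & $\one\{\hat Y_e\ne Y_j\}$\\
\bottomrule
\end{tabular}
\end{center}
Both $a_e$ and $b_{e,k}$ are observed, and $a_e+b_{e,k}\le\rho$. Given $(U_i,V_j)$, their means are $p_L$ and $1-q_k$. Define two observed functions of the instance,
\[
I_k=\one\{Y\notin\Tcal_k(X)\},\qquad O_k=\one\{Y\in\Tcal_k(X),\ 1<k<L\},
\]
and set
\begin{equation}\label{eq:Hbar}
\bar h_k=I_k\,p_L+O_k\min\{p_L,1-q_k\},\qquad \bar H(\lambda)=\EE[\bar h_{k_\lambda(X)}(U,V)].
\end{equation}
This is the Fr\'echet bound~\cite{tian} applied conditionally on the unobserved pair $(U,V)$. All proofs are in Appendix~\ref{app:proofs}.

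\begin{proposition}\label{prop:sharp}
Let $\Mcal$ be admissible. Then $H(\lambda)\le\bar H(\lambda)$ for all $\lambda$, with equality if $\Mcal$ is noiseless. Moreover, there is an admissible SCM that gives the same distribution of the data as $\Mcal$ on every design and whose harm equals $\bar H(\lambda)$ for all $\lambda$.
\end{proposition}

The bound based on observed features~\cite{kallus,ji,jin} averages $p_L$ and $p_k$ given $(X,Y)$ before taking the minimum, so it is at least $\bar H$. The difference can be large. Let $U$ and $V$ be uniform signs, let $(X,Y)$ be constant with $O_k=1$, and let $S_k=S_L=(1+UV)/2$. At size $k$, that bound is $1/2$ while $\bar H=0$.

It remains to see how the data can reveal a quantity defined through $U$ and $V$. The information lies in the cycles of the design. In a randomized study, let $Z_e(\lambda)=a_e-b_{e,k_\lambda(X_j)}$ and
\[
c_0(\lambda)=\EE[a_e+b_{e,k_\lambda(X_j)}],\qquad
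c_l(\lambda)=\EE\Big[\prod_{e\in C}Z_e(\lambda)\Big]\quad(l\ge2),
\]
where $C$ is a cycle through $l$ experts and $l$ instances. Each of these is the mean of an observed statistic.

\begin{proposition}\label{prop:cycles}
For every SCM, every $\lambda$ and every integer $r\ge1$,
\begin{equation}\label{eq:Hr}
H(\lambda)\le H_r(\lambda):=\frac12\Big[c_0(\lambda)+\sum_{l=1}^r(-1)^l\binom rl c_{l+1}(\lambda)\Big].
\end{equation}
If the SCM is noiseless, then $H_r$ decreases to $H$, uniformly in $\lambda$, as $r\to\infty$.
\end{proposition}

Thus harm is identifiable in noiseless SCMs with no monotonicity. So is $H(\lambda)-\Hcm(\lambda)$, which is the probability that counterfactual monotonicity fails between the thresholds $\lambda$ and $1$.

\section{Controlling counterfactual harm using online matrix prediction}

The minimum in Eq.~\ref{eq:Hbar} is at most any convex combination of its two arguments, and each trial gives unbiased estimates of both. We therefore guess which argument is smaller before looking at a trial, and then record the corresponding estimate. A poor guess loosens the bound but leaves it valid.

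Call weights $g_{e,k}\in[0,1]$ \emph{predictable} if $g_{e,k}$ depends only on the pairs $(X_j,Y_j)$ and on the trials numbered before $e$. Let
\[
\ell_{e,k}=I_k(V_j)\,a_e+O_k(V_j)\big[(1-g_{e,k})a_e+g_{e,k}b_{e,k}\big],\qquad
\bar\ell(\lambda)=\frac1N\sum_{e=(i,j)}\ell_{e,k_\lambda(X_j)} .
\]
Given $\delta\in(0,1)$, define an effective sample size $\nu$ and a margin $\beta$ by
\[
\nu=\frac N{\rho+\Delta},\qquad \beta=\frac{1+\log((1+L\nu)/\delta)}{\nu}.
\]
Our certificate and the set we return are
\begin{equation}\label{eq:set}
\hat H(\lambda)=\bar\ell(\lambda)+\sqrt{2\beta\bar\ell(\lambda)}+2\beta,\qquad
\hat\Lambda(\alpha)=\{\lambda:\hat H(\lambda)+\delta\le\alpha\}\cup\{1\}.
\end{equation}

To choose the weights, let $\Kcal$ be the set of positive semidefinite $d\times d$ matrices with diagonal entries at most $1$, indexed by the vertices of the design. Fix $\gamma>0$ and put $\eta=\gamma^{-1}\sqrt{d/(\rho N)}$. For each size $k$ and trial $e=(i,j)$, define
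\begin{equation}\label{eq:learner}
\begin{aligned}
\psi_{e,k}(P)&=\tfrac12O_k(V_j)\big[a_e(1-\gamma P_{ij})_++b_{e,k}(1+\gamma P_{ij})_+\big],\\
P^{e,k}&=\arg\min_{P\in\Kcal}\ \eta\sum_{e'<e}\psi_{e',k}(P)-\log\det(\mathbf I+P),\\
g_{e,k}&=\tfrac12\big(1+\operatorname{clip}(\gamma P^{e,k}_{ij})\big),
\end{aligned}
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-1,1]$. Each weight is the result of one convex program.

The best guess is described by the sign $s_k(u,v)$, equal to $1$ if $1-q_k\le p_L$ and to $-1$ otherwise. We measure its complexity by
\[
\Acal(\gamma)=\sum_{k=2}^{L-1}\ \inf_{\varphi,\chi}\ \EE\Big[O_k(V)\,\big|\gamma\langle\varphi(U),\chi(V)\rangle-s_k(U,V)\big|\Big],
\]
where $\varphi$ and $\chi$ range over measurable maps into the unit ball of a Euclidean space of any finite dimension. The procedure does not need to know $\Acal$.

\begin{theorem}\label{thm:main}
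Consider any design, any $\delta\in(0,1)$ and any admissible SCM.
\begin{enumerate}
\item[(a)] For any predictable weights, with probability at least $1-\delta$,
\[
H(\lambda)\le\bar H(\lambda)\le\hat H(\lambda)\quad\text{for all }\lambda\in[0,1],
\]
and so $\hat\Lambda(\alpha)\subseteq\Lambda(\alpha)$ for all $\alpha\in[0,1]$. Moreover, for each $\alpha\in[0,1]$, any threshold $\tilde\lambda\in\hat\Lambda(\alpha)$ chosen from the data satisfies $\EE[H(\tilde\lambda)]\le\alpha$.
\item[(b)] For the weights in Eq.~\ref{eq:learner}, there is a random variable $R\ge0$ with
\[
\EE[R]\le\Acal(\gamma)+3L\gamma\sqrt{\rho/D}
\]
such that, with probability at least $1-2\delta$,
\[
0\le\hat H(\lambda)-\bar H(\lambda)\le R+3\rho\big(\sqrt{2\beta}+2\beta\big)\quad\text{for all }\lambda\in[0,1].
\]
\item[(c)] We have $\Acal(\gamma)\to0$ as $\gamma\to\infty$. If the functions $p_k(u,v)$ depend on $u$ only through one of $T$ expert types, then $\Acal(\sqrt T)=0$.
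\end{enumerate}
\end{theorem}

In a randomized study, part (a) gives the harm guarantee of~\cite[Theorem~1]{source} for every SCM. It continues to hold if the same study is used to pick the most accurate threshold in $\hat\Lambda(\alpha)$. Parts (b) and (c) show that the set is asymptotically as large as possible.

\begin{corollary}\label{cor:largest}
Let $\bar\Lambda(\alpha)=\{\lambda:\bar H(\lambda)\le\alpha\}$, which equals $\Lambda(\alpha)$ for a noiseless admissible SCM. Take any sequence of designs with $D\to\infty$, and use Eq.~\ref{eq:learner} with $\gamma=D^{1/4}$ and $\delta=1/D$. For every admissible SCM, $\sup_\lambda|\hat H(\lambda)-\bar H(\lambda)|\to0$ in probability. Hence, for all $\alpha\in[0,1]$ and $t>0$,
\[
P\big(\bar\Lambda(\alpha-t)\subseteq\hat\Lambda(\alpha)\subseteq\bar\Lambda(\alpha)\big)\to1 .
\]
Conversely, fix any design and any $\delta$. If a procedure returns a subset of $\Lambda(\alpha)$ with probability at least $1-\delta$ under every admissible SCM, then it also returns a subset of $\bar\Lambda(\alpha)$ with probability at least $1-\delta$.
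\end{corollary}

\xhdr{How much overlap is needed}
For noiseless SCMs, the degree need not grow at all.

\begin{theorem}\label{thm:two}
Fix $\delta\in(0,1)$. There are randomized studies indexed by $B\ge2$, in which each expert sees two instances and each instance is seen by two experts, and statistics $\tilde H_B(\lambda)\ge0$, such that:
\begin{enumerate}
\item[(a)] for every SCM and every $B$, with probability at least $1-\delta$, $H(\lambda)\le\tilde H_B(\lambda)$ for all $\lambda$;
\item[(b)] for every noiseless SCM, $\sup_\lambda|\tilde H_B(\lambda)-H(\lambda)|\to0$ in probability as $B\to\infty$.
\end{enumerate}
\end{theorem}

The next theorem limits what any procedure can do. Fix an instance whose true label is ranked first, and a threshold $\lambda_0$ at which its prediction set has size two.

\begin{theorem}\label{thm:lower}
There are SCMs $\Mcal_\theta$, $\theta\in[0,1]$, with two expert types, that satisfy Assumption~\ref{asm:ind} and have $H(\lambda_0)=\bar H(\lambda_0)=(1-\theta)/2$, with $\Mcal_1$ noiseless, for which the following holds in either kind of study. If a statistic $\tilde H$ satisfies $P(\tilde H\ge H(\lambda_0))\ge1-\delta$ under $\Mcal_0$, then under $\Mcal_\theta$,
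\[
P\big(\tilde H\ge\bar H(\lambda_0)+\theta/2\big)\ge1-\delta-\sqrt\kappa,\qquad \kappa=\sum_C\theta^{2|C|},
\]
where the sum is over the cycles of the design. In particular:
\begin{enumerate}
\item[(a)] If the design has no cycle, then under $\Mcal_1$ the harm is zero but $\tilde H\ge1/2$ with probability at least $1-\delta$.
\item[(b)] Let $1\le r\le n$, and join each of $n$ experts to each of $n$ instances independently with probability $r/n$. Under $\Mcal_{1/(2\sqrt r)}$, we have $\tilde H-\bar H(\lambda_0)\ge1/(4\sqrt r)$ with probability at least $0.96-\delta$, over the design and the data.
\end{enumerate}
\end{theorem}

A design with one trial per expert, or one per instance, has no cycle. So neither ``two'' in Theorem~\ref{thm:two} can be lowered. In the design of part (b), with $r$ fixed and $n\to\infty$, we have $D\to r/2$ and $\nu\to\infty$ in probability. Theorem~\ref{thm:main} then gives an excess of order $1/\sqrt r$ for a fixed number of expert types, which matches the lower bound.

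\xhdr{Independent unaided predictions}
We now keep the data and the weaker assumption of~\cite{source}. Let $p=P(S_L=1\mid X,Y)$, let $I$ and $O$ stand for $I_k$ and $O_k$ at $k=k_\lambda(X)$, and put
\[
H^*(\lambda)=\EE\big[I\,p+O\min\{p,1-p\}\big].
\]

\begin{corollary}\label{cor:iid}
Suppose that the data are $N$ i.i.d.\ unaided triples and that interventional monotonicity holds. Then Theorem~\ref{thm:main}(a) holds with $\nu=N/2$ and with $H^*$ in place of $\bar H$. There are weights for which, with $\delta=1/N$, $\sup_\lambda|\hat H(\lambda)-H^*(\lambda)|\to0$ in probability for every such SCM. Some SCM that satisfies interventional monotonicity and gives the same distribution of the data has harm $H^*$. Finally,
\[
\Him(\lambda)-H^*(\lambda)=\EE\big[O\,(1-2p)_++(1-I-O)(1-p)\big]\ge0 .
\]
\end{corollary}

The form of $H^*$ also shows, at every sample size, that the upper endpoint of the interval in~\cite{source} can be dropped.

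\begin{proposition}\label{prop:endpoint}
In the setting of Corollary~\ref{cor:iid}, fix $1/(N+1)\le\alpha'\le\alpha$ and let $\hat\lambda=\hat\lambda(\alpha')$. Return $[\hat\lambda,1]$ if $N_0(\hat\lambda)+1\le(\alpha-\alpha')(N+1)$, and $\{1\}$ otherwise. Any $\tilde\lambda$ chosen from this set using the data satisfies $\EE[H(\tilde\lambda)]\le\alpha$. The set equals $[\hat\lambda,1]$ whenever $\hat\lambda<\check\lambda(\alpha-\alpha')$.
\end{proposition}

\section{An example}

We compare the bounds in a model where they can be computed exactly.

\xhdr{Setup}
Let $L=3$ and let the scores be $(0.5,0.4,0.1)$ for all $x$. Let $U$ and $X$ be uniform on $[0,1)$ and $Y$ uniform on $\{1,2\}$, all independent, and let $V=(X,Y)$. For $\lambda\in[0.6,0.9)$, the prediction set is $\{1,2\}$ and always contains $Y$. Each expert has a blind spot, which the prediction set shrinks and shifts. An unaided expert errs when $(U+X)\bmod1\in[0,0.2)$, and an expert shown $\{1,2\}$ errs when $(U+X)\bmod1\in[0.07,0.22)$. In a second version, experts also err with probability $0.02$ outside the blind spot.

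\xhdr{Results}
Interventional monotonicity holds and counterfactual monotonicity fails. For $\lambda\in[0.6,0.9)$ we obtain the following values.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & No lapses & Lapses\\
\midrule
$\Hcm$ of~\cite{source} (not a valid bound here) & $0$ & $0$\\
$\Him$ of~\cite{source} & $0.20$ & $0.216$\\
Fr\'echet bound given $(X,Y)$, randomized study~\cite{kallus,ji,jin} & $0.15$ & $0.167$\\
$\bar H$, randomized study & $0.02$ & $0.0352$\\
\bottomrule
\end{tabular}
\end{center}
Without lapses, the true harm is $0.02$. In large samples the threshold $\hat\lambda(0.01)$ equals $0.6$ and causes twice the permitted harm. At $\alpha=0.05$ the system is safe in both versions and raises accuracy by about five points. Of the three valid bounds, only $\bar H$ shows that it is safe.

\section{Discussion and limitations}

\xhdr{Assumptions}
Removing monotonicity altogether requires some aided predictions, which~\cite{source} does not use for calibration. We also assume that one trial does not affect another, so learning and fatigue are not covered. If answers are noisy, $\bar H$ can exceed $H$, and Proposition~\ref{prop:sharp} shows that no design of the kind considered here can close that gap.

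\xhdr{Methodology}
Near level $\alpha$, our margin is of order $\sqrt{\alpha\beta}+\beta+\delta$. This is larger than the $1/(N+1)$ correction of conformal risk control, so a user who trusts counterfactual monotonicity will obtain a less conservative threshold from~\cite{source}. Our lower bound matches the dependence on the degree, but we do not claim that the dependence on $L$ or $T$ is optimal. The constants in Theorem~\ref{thm:two} grow exponentially with the cycle length, which makes that result mainly of theoretical interest.

\xhdr{Evaluation}
We report no experiments. How far $\bar H$ lies below the earlier bounds in a real task depends on how much of the variation in answers is due to stable traits of experts and instances.

\section{Conclusions}

When experts share instances and prediction sets are randomized, counterfactual harm can be controlled in finite samples with no monotonicity assumption. The certified set converges to the largest one the data can support, and to the true harm-controlling set when answers are noiseless. The same method gives the sharp guarantee under interventional monotonicity from unaided predictions alone.

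\appendix
\section{Proofs}\label{app:proofs}

Let $\Fcal_0$ be generated by all $U_i$ and $V_j$, and let $\Fcal_e$ be generated by $\Fcal_0$ and $(K_{e'},W_{e'})_{e'\le e}$. Predictable weights $g_{e,k}$ are $\Fcal_{e-1}$-measurable, and for $e=(i,j)$,
\begin{equation}\label{eq:means}
\EE[a_e\mid\Fcal_{e-1}]=p_L(U_i,V_j),\qquad \EE[b_{e,k}\mid\Fcal_{e-1}]=1-q_k(U_i,V_j).
\end{equation}
The three lemmas we use are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $h_k=P(S_L=1,S_k=0\mid U,V)$, so that $H(\lambda)=\EE[h_{k_\lambda(X)}]$. Take $k=k_\lambda(X)$. If $I_k=1$, then $S_k=0$ and $h_k=p_L$. If $I_k=O_k=0$, then $k=L$ or $\Tcal_k(X)=\{Y\}$, and $h_k=0$. If $O_k=1$, then
\[
h_k\le\min\{p_L,1-p_k\}\le\min\{p_L,1-q_k\},
\]
where an unaided study uses Assumption~\ref{asm:ind} in the second step. Hence $H\le\bar H$.

Suppose that $\Mcal$ is noiseless and $O_k=1$. In a randomized study, $h_k=p_L(1-p_k)=\min\{p_L,1-p_k\}$. In an unaided study, $0\le h_k\le\min\{p_L,1-p_L\}=0$. So $H=\bar H$ in both.

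For the last claim, keep $U$, $V$, $f_X$ and $f_Y$. Put $p'_k=q_k$ if $O_k=1$ and $p'_k=p_k$ otherwise. Let the new trial noise $(W',W'')$ be uniform on $(0,1)^2$. The expert is correct at size $L$ if and only if $W'<p_L$, and at size $k<L$ if and only if $W'>1-p'_k$. When the expert is wrong at a size that the study uses, $W''$ draws the answer from its law under $\Mcal$ given $(U,V)$ and failure. At other sizes, a wrong expert gives the highest ranked wrong label in the set.

Given $(U,V)$, the answer at each size used in the study has the same law as under $\Mcal$. Trials are independent given $\Fcal_0$, so the law of the data is unchanged. In the unaided case, the success probability is $1$ for the set $\{Y\}$ and $p_L$ for every other set containing $Y$. Thus Assumption~\ref{asm:ind} holds, and so does interventional monotonicity. Finally, for $k<L$ the conditional harm is $\min\{p_L,1-p'_k\}$, which equals $\bar h_k$ in each of the three cases above. For $k=L$ both are zero. \qed

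\subsection{Proof of Proposition~\ref{prop:cycles}}

Let $M^{(k)}=p_L+p_k-1$ and $M_\lambda=M^{(k_\lambda(X))}$. These are functions of $(u,v)$ with values in $[-1,1]$, and $\|\cdot\|$ denotes the $L^2$ norm under the law of $(U,V)$. Using $\min\{x,y\}=(x+y-|x-y|)/2$ and $|M_\lambda|\ge M_\lambda^2$,
\begin{equation}\label{eq:HS}
H(\lambda)\le\EE\min\{p_L,1-p_{k_\lambda(X)}\}=\tfrac12\big(c_0(\lambda)-\EE|M_\lambda|\big)\le\tfrac12\big(c_0(\lambda)-\|M_\lambda\|^2\big).
\end{equation}
In a noiseless SCM, $S_k=p_k$ almost surely and $M_\lambda\in\{-1,0,1\}$, so both inequalities are equalities.

Take a singular value decomposition $M_\lambda(u,v)=\sum_t\sigma_tF_t(u)G_t(v)$, with orthonormal families $(F_t)$ and $(G_t)$ and $\sigma_1\ge\sigma_2\ge\dots\ge0$. Then $\sum_t\sigma_t^2=\|M_\lambda\|^2\le1$. Given $\Fcal_0$, the $Z_e(\lambda)$ are independent with means $M_\lambda(U_i,V_j)$. Thus $c_l(\lambda)=\EE\prod_{(i,j)\in C}M_\lambda(U_i,V_j)$.

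An even cycle is the union of two perfect matchings. By Cauchy--Schwarz, the expected product of any kernels placed on its edges is therefore bounded in absolute value by the product of their norms. So we may truncate the decomposition and pass to the limit. Orthonormality forces the two edges at each vertex to carry the same index $t$, which gives $c_l(\lambda)=\sum_t\sigma_t^{2l}$. Since $\sum_{l=1}^r(-1)^l\binom rlz^{l+1}=z(1-z)^r-z$,
\[
H_r(\lambda)=\tfrac12\big(c_0(\lambda)-\|M_\lambda\|^2\big)+\tfrac12\sum_t\sigma_t^2(1-\sigma_t^2)^r .
\]
The last sum is nonnegative and nonincreasing in $r$. With Eq.~\ref{eq:HS}, this proves Eq.~\ref{eq:Hr}.

It remains to show that the sum vanishes uniformly in $\lambda$. Given $\omega>0$, approximate each $M^{(k)}$ within squared norm $\omega/L$ by a kernel of rank at most some finite $t_0$. Multiply the $k$-th approximation by $\one\{k_\lambda(f_X(v))=k\}$ and add. The result has rank at most $Lt_0$ and is within squared norm $\omega$ of $M_\lambda$. By the Eckart--Young theorem, $\sum_{t>Lt_0}\sigma_t^2\le\omega$. As $z(1-z)^r\le1/r$ on $[0,1]$, the sum is at most $Lt_0/r+\omega$ for every $\lambda$. \qed

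\subsection{Proof of Theorem~\ref{thm:main}}

Define $r_{e,k}=\EE[\ell_{e,k}\mid\Fcal_{e-1}]-\bar h_k(U_i,V_j)$. By Eq.~\ref{eq:means},
\[
r_{e,k}=O_k\big[(1-g_{e,k})p_L+g_{e,k}(1-q_k)-\min\{p_L,1-q_k\}\big]\in[0,1].
\]

\emph{Part (a).} Since $\ell_{e,k}\in[0,\rho]$ and $r_{e,k}\ge0$, Lemma~\ref{lem:tail} applies with $\xi_{e,k}=\ell_{e,k}$ and $\mu_k=\bar h_k$. It gives $\bar H\le\hat H$ everywhere with probability at least $1-\delta$. Proposition~\ref{prop:sharp} gives $H\le\bar H$, and $H(1)=0$, so the inclusion follows. If $\alpha<\delta$, then $\hat\Lambda(\alpha)=\{1\}$ and $H(\tilde\lambda)=0$. Otherwise, $H(\tilde\lambda)\le\alpha-\delta$ on the event above and $H(\tilde\lambda)\le1$ off it. In both cases $\EE[H(\tilde\lambda)]\le\alpha$.

\emph{Part (b).} Let $R=N^{-1}\sum_e\sum_kr_{e,k}$ and $\epsilon=\sqrt{2\beta}+2\beta$. Apply Lemma~\ref{lem:tail} again, now with
\[
\xi_{e,k}=\frac{\rho-\ell_{e,k}+r_{e,k}}{\rho+1}\in[0,1],\qquad \mu_k=\frac{\rho-\bar h_k}{\rho+1}.
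\]
With probability at least $1-\delta$, for all $\lambda$,
\[
\frac{\rho-\bar H(\lambda)}{\rho+1}\le\frac{\rho-\bar\ell(\lambda)+R}{\rho+1}+\epsilon,
\quad\text{that is,}\quad \bar\ell(\lambda)\le\bar H(\lambda)+R+(\rho+1)\epsilon .
\]
Also $\hat H-\bar\ell\le\sqrt{2\beta\rho}+2\beta\le\rho\epsilon$. Together with part (a), this proves the two-sided bound.

To bound $\EE[R]$, note that $r_{e,k}=0$ for $k\in\{1,L\}$, and fix $1<k<L$. Since $1\mp\operatorname{clip}(t)\le(1\mp t)_+$, we have $O_k[(1-g_{e,k})a_e+g_{e,k}b_{e,k}]\le\psi_{e,k}(P^{e,k})$. Hence
\begin{equation}\label{eq:excess}
\EE\sum_er_{e,k}\le\EE\sum_e\psi_{e,k}(P^{e,k})-N\,\EE\big[O_k\min\{p_L,1-q_k\}\big].
\end{equation}
Take maps $\varphi,\chi$ as in the definition of $\Acal$, and let $P^*\in\Kcal$ be the Gram matrix of the vectors $\varphi(U_i)$ and $\chi(V_j)$. It is $\Fcal_0$-measurable. The function
\[
\Psi(t)=\tfrac12\big[p_L(1-t)_++(1-q_k)(1+t)_+\big]
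\]
is $\frac12$-Lipschitz, and $\Psi(s_k)=\min\{p_L,1-q_k\}$. By Eq.~\ref{eq:means},
\begin{equation}\label{eq:comparator}
\EE[\psi_{e,k}(P^*)]\le\EE\big[O_k\min\{p_L,1-q_k\}\big]+\tfrac12\EE\big[O_k|\gamma\langle\varphi(U),\chi(V)\rangle-s_k|\big].
\end{equation}
In the entrywise maximum norm, $\psi_{e,k}$ is Lipschitz with constant $G_e=\gamma(a_e+b_{e,k})/2$. As $a_e+b_{e,k}$ is at most $\rho$ and has mean at most $2$, we have $\EE[G_e^2]\le\gamma^2\rho/2$. Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:regret}
\EE\sum_e\big[\psi_{e,k}(P^{e,k})-\psi_{e,k}(P^*)\big]\le\frac d\eta+2\eta\gamma^2\rho N=3\gamma\sqrt{\rho dN}.
\end{equation}
Combine Eqs.~\ref{eq:excess}--\ref{eq:regret}, divide by $N$, take the infimum over $\varphi,\chi$, and sum over $k$.

\emph{Part (c).} The law of $(U,V)$ is a product measure, so finite linear combinations of indicators of rectangles are dense in $L^1$. Each such combination is an inner product of two bounded vector functions of $u$ and of $v$. After rescaling, it has the form $\gamma\langle\varphi,\chi\rangle$ for all large $\gamma$. Hence $\Acal(\gamma)\to0$. With $T$ types, let $\varphi(u)\in\mathbb R^T$ be the basis vector of the type of $u$, and let $\chi(v)$ list the values of $s_k(\cdot,v)/\sqrt T$ over the types. Both are unit vectors, and $\sqrt T\langle\varphi,\chi\rangle=s_k$. \qed

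\subsection{Proof of Corollary~\ref{cor:largest}}

Since $\Delta\le d$, we have $\nu\ge D/(\rho+1)$. So $\nu\to\infty$ and $1/\delta\le(\rho+1)\nu$, which gives $\beta\to0$. Also $\EE[R]\le\Acal(D^{1/4})+3L\sqrt\rho\,D^{-1/4}\to0$. By Theorem~\ref{thm:main} and Markov's inequality, with probability tending to one, $\bar H\le\hat H\le\bar H+t-\delta$ everywhere. This gives the uniform convergence and, as $\bar H(1)=0$, both inclusions.

For the converse, apply the guarantee of the procedure to the SCM constructed in Proposition~\ref{prop:sharp}. Its largest harm-controlling set is $\bar\Lambda(\alpha)$, and the output of the procedure has the same law under it as under $\Mcal$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Let $r=\lceil\sqrt{\log B}\rceil$. A block consists of disjoint cycles of lengths $4,6,\dots,2r+2$, and the design consists of $B$ disjoint blocks. In block $b$, form $\zeta_b(\lambda)$ from Eq.~\ref{eq:Hr} by replacing $c_0$ with $a_e+b_{e,k_\lambda(X_j)}$ for one fixed trial, and each other $c_l$ with the product of the $Z_e(\lambda)$ along the cycle of length $2l$. The functions $\zeta_b$ are i.i.d.\ with mean $H_r$, and
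\[
|\zeta_b|\le\tfrac12\sum_{l=0}^r\binom rlL^{l+1}\le c:=(L+1)^{r+1}.
\]
Let $\bar\zeta$ be their average, and set
\[
\epsilon_B(\delta)=\frac{2c(r+1)^2}B+c\sqrt{\frac{2\log((1+LB)/\delta)}B},\qquad
\tilde H_B=\big(\bar\zeta+\epsilon_B(\delta)\big)_+ .
\]
Use the intervals $J$ of Lemma~\ref{lem:cells} with $\tau=1/B$. A block has at most $(r+1)^2$ instances, and $\zeta_b$ depends on $\lambda$ only through their set sizes. So $\zeta_b$ is constant on $J$ except with probability $(r+1)^2/B$. For each $\lambda\in J$, the means of $\min_J\zeta_b$ and $\max_J\zeta_b$ are therefore within $2c(r+1)^2/B$ of $H_r(\lambda)$.

Apply Hoeffding's inequality to the minima and take a union bound over the at most $1+LB$ intervals. With probability at least $1-\delta$, $H_r\le\bar\zeta+\epsilon_B(\delta)$ everywhere. Since $H\le H_r$, this proves (a). The same argument for the maxima and the minima gives $\sup_\lambda|\bar\zeta-H_r|\le\epsilon_B(1/B)$ with probability at least $1-2/B$. As $c=B^{o(1)}$, both $\epsilon_B(\delta)$ and $\epsilon_B(1/B)$ tend to zero. Since $r\to\infty$, Proposition~\ref{prop:cycles} yields (b). \qed

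\subsection{Proof of Theorem~\ref{thm:lower}}

Let $(X,Y)$ be constant and equal to the fixed instance, and let $U$ and $V$ be uniform signs. In $\Mcal_\theta$, set $p_1=1$ and $p_k=(1+\theta UV)/2$ for $k\ge2$. Every wrong answer is the label ranked second, and the sizes are coupled as in the proof of Proposition~\ref{prop:sharp}. Then $H(\lambda_0)=\bar H(\lambda_0)=(1-\theta)/2$, and the other stated properties are immediate.

The data can be generated from the $K_e$ and from signs $z_e$, independent of the $K_e$, by declaring trial $e$ correct if $K_e=1$ or $z_e=1$. Given $\Fcal_0$, the $z_e$ are independent with means $\theta U_iV_j$. Under $\Mcal_0$ they are uniform, and their likelihood ratio under $\Mcal_\theta$ is
\[
\EE_{U,V}\prod_{e=(i,j)}(1+\theta z_eU_iV_j)=\sum_{F\text{ even}}\theta^{|F|}\prod_{e\in F}z_e ,
\]
where an edge set is even if it meets every vertex an even number of times. Every even set is a union of edge-disjoint cycles. By orthogonality of the monomials, the second moment of the ratio under $\Mcal_0$ is
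\[
\sum_{F\text{ even}}\theta^{2|F|}\le\prod_C(1+\theta^{2|C|})\le \exp(\kappa).
\]
The total variation distance between the laws of the data is thus at most $\min\{1,\frac12\sqrt{\exp(\kappa)-1}\}\le\sqrt\kappa$. The event $\tilde H\ge1/2$ has probability at least $1-\delta$ under $\Mcal_0$, and hence at least $1-\delta-\sqrt\kappa$ under $\Mcal_\theta$. This is the main claim.

For (a), take $\theta=1$ and note that $\kappa=0$. For (b), the expected number of cycles of length $2l$ is at most $r^{2l}/(2l)$. With $\theta^2=1/(4r)$,
\[
\EE[\kappa]\le\sum_{l\ge2}\frac{4^{-2l}}{2l}\le\frac1{960},
\]
so $\EE[\sqrt\kappa]<0.04$. Averaging over the design completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}

Rewrite the SCM with $U$ constant and $V=(X,Y)$, and let $W$ be a uniform variable that generates the original exogenous variables from their conditional law given $(X,Y)$. This preserves the joint law of $X$, $Y$ and all potential answers, and therefore $H$. Now $p_L=p$ and $\bar H=H^*$, and interventional monotonicity implies Assumption~\ref{asm:ind}. The data form an unaided study on a perfect matching, so $\rho=\Delta=1$ and Theorem~\ref{thm:main}(a) applies. The SCM built in Proposition~\ref{prop:sharp} satisfies interventional monotonicity and has harm $H^*$. The formula for $\Him-H^*$ follows from $1-p-\min\{p,1-p\}=(1-2p)_+$.

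For the convergence, choose nested finite partitions $\Pi_N$ of $\mathcal X\times\{1,\dots,L\}$ that together generate the Borel sets and have $|\Pi_N|=o(N)$. Run Eq.~\ref{eq:learner} with $\gamma=1$ and $d=1+|\Pi_N|$, giving all experts one common index and each instance the index of its cell. Lemma~\ref{lem:regret} allows any sequence of losses, so Eqs.~\ref{eq:excess}--\ref{eq:regret} hold for the scalar maps $\varphi=1$ and $\chi=\EE[s_k\mid\Pi_N]$. They give
\[
\EE[R]\le\sum_k\EE\big|\EE[s_k\mid\Pi_N]-s_k\big|+3L\sqrt{(1+|\Pi_N|)/N},
\]
which tends to zero by martingale convergence. The two-sided bound in Theorem~\ref{thm:main}(b) was derived for arbitrary predictable weights, and $\beta\to0$. The claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:endpoint}}

Let $\lambda\ge\lambda'$. The integrand of $H^*(\lambda)$ is always at most $p$. It is at most $1-p$ when $Y\in\Ccal_{\lambda'}(X)$, because then $Y\in\Ccal_\lambda(X)$. Hence $H(\lambda)\le H^*(\lambda)\le\Him(\lambda')$.

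Let $E$ be the event $N_0(\hat\lambda)+1\le(\alpha-\alpha')(N+1)$, and add an independent triple with index $N+1$. For each triple, let $t_e=\min\{\lambda:Y_e\in\Ccal_\lambda(X_e)\}$ if $\hat Y_e\ne Y_e$, and $t_e=\infty$ otherwise. Then
\[
\EE[H(\tilde\lambda)]\le\EE[\one_E\,\Him(\hat\lambda)]\le\EE[\Hcm(\hat\lambda)]+P(E,\ t_{N+1}\le\hat\lambda).
\]
The first term is at most $\alpha'$ by Eq.~\ref{eq:crc}. The event in the second term implies
\[
\#\{e\le N+1:t_e\le t_{N+1}\}\le N_0(\hat\lambda)+1\le(\alpha-\alpha')(N+1).
\]
For any $x\ge0$, at most $x$ indices $e'$ satisfy $\#\{e:t_e\le t_{e'}\}\le x$. By exchangeability, the second term is at most $\alpha-\alpha'$. Finally, $N_0$ is nondecreasing, so $\hat\lambda<\check\lambda(\alpha-\alpha')$ implies $E$. \qed

\subsection{Additional Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:cells}
For each $\tau>0$, there is a nonrandom partition of $[0,1]$ into at most $1+L/\tau$ intervals $J$, on each of which $\lambda\mapsto k_\lambda(X)$ is constant with probability at least $1-\tau$.
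\end{lemma}
\begin{proof}
The function $F(\lambda)=\EE[k_\lambda(X)]$ is nondecreasing with values in $[1,L]$. Take the nonempty preimages of the intervals $[1+l\tau,1+(l+1)\tau)$, for $l=0,1,\dots$. By monotone convergence, $\EE[\max_Jk_\lambda(X)-\min_Jk_\lambda(X)]=\sup_JF-\inf_JF\le\tau$. The variable inside the expectation is a nonnegative integer.
\end{proof}

The next proof uses Finner's inequality~\cite{finner}. If nonnegative variables $A_e$ are functions of a family of independent variables, and each member of the family enters at most $\Delta$ of them, then $\EE\prod_eA_e\le\prod_e(\EE A_e^\Delta)^{1/\Delta}$.

\begin{lemma}\label{lem:tail}
Let $\xi_{e,k}\in[0,\rho]$ be $\Fcal_e$-measurable. Let $\mu_k$ be fixed measurable functions into $[0,1]$ with $\EE[\xi_{e,k}\mid\Fcal_{e-1}]\ge\mu_k(U_i,V_j)$. Put $\bar\xi(\lambda)=N^{-1}\sum_e\xi_{e,k_\lambda(X_j)}$. With probability at least $1-\delta$, for all $\lambda$,
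\[
\EE[\mu_{k_\lambda(X)}(U,V)]\le\bar\xi(\lambda)+\sqrt{2\beta\bar\xi(\lambda)}+2\beta .
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:cells} with $\tau=1/\nu$ and fix an interval $J$. For an instance whose set size has a constant value $k$ on $J$, put $\xi_e^J=\xi_{e,k}$ and $\mu^J=\mu_k$. For other instances, let both be zero. Let $\bar\xi^J=N^{-1}\sum_e\xi^J_e$ and $\bar\mu=\EE[\mu^J(U,V)]$. For all $\lambda\in J$,
\begin{equation}\label{eq:bracket}
\bar\xi^J\le\bar\xi(\lambda),\qquad \EE[\mu_{k_\lambda(X)}(U,V)]\le\bar\mu+1/\nu .
\end{equation}
Let $0\le s\le1/\rho$ and $s'=s-\rho s^2/2\in[0,s]$. From $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, we get $\exp(-s\xi_e^J)\le1-s'\xi_e^J$. Hence $\EE[\exp(-s\xi_e^J)\mid\Fcal_{e-1}]\le\exp(-s'\mu^J(U_i,V_j))$, and the right side is $\Fcal_0$-measurable. Iterating, then using Finner's inequality and the same quadratic bound,
\begin{align*}
\EE\exp(-sN\bar\xi^J)&\le\EE\prod_e\exp\big(-s'\mu^J(U_i,V_j)\big)\le\Big(\EE\exp\big(-s'\Delta\mu^J(U,V)\big)\Big)^{N/\Delta}\\
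&\le\exp\big(-N\bar\mu(s'-\Delta s'^2/2)\big)\le\exp\big(-N\bar\mu s+N\bar\mu(\rho+\Delta)s^2/2\big).
\end{align*}
For $0<t\le\bar\mu$, take $s=t/(\bar\mu(\rho+\Delta))$. Markov's inequality gives $P(\bar\xi^J<\bar\mu-t)\le\exp(-\nu t^2/(2\bar\mu))$. For $t\ge\bar\mu$ the event is empty.

Let $\beta_0=\beta-1/\nu$, so that $\exp(-\nu\beta_0)=\delta/(1+L\nu)$. By a union bound, with probability at least $1-\delta$ every interval satisfies $\bar\mu\le\bar\xi^J+\sqrt{2\beta_0\bar\mu}$. This implies $\sqrt{\bar\mu}\le\sqrt{\bar\xi^J}+\sqrt{2\beta_0}$, and so $\bar\mu\le\bar\xi^J+\sqrt{2\beta_0\bar\xi^J}+2\beta_0$. Eq.~\ref{eq:bracket} completes the proof.
\end{proof}

The last lemma is a form of the regret bounds in~\cite{christiano,moridomi}. We include a proof for completeness.

\begin{lemma}\label{lem:regret}
Let $\psi_1,\dots,\psi_N$ be convex functions on $\Kcal$, where $\psi_e$ is $G_e$-Lipschitz in the entrywise maximum norm $\|\cdot\|_\infty$. Let $\Omega(P)=-\log\det(\mathbf I+P)$, and let $P^e$ minimize $\Phi_e=\Omega+\eta\sum_{e'<e}\psi_{e'}$ over $\Kcal$. For all $P^*\in\Kcal$,
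\[
\sum_e\big[\psi_e(P^e)-\psi_e(P^*)\big]\le\frac d\eta+4\eta\sum_eG_e^2 .
\]
\end{lemma}
\begin{proof}
Let $Q=\mathbf I+P$ and let $A$ be symmetric. The second derivative of $\Omega$ in direction $A$ is $\|Q^{-1/2}AQ^{-1/2}\|_F^2$. Writing $A=Q^{1/2}(Q^{-1/2}AQ^{-1/2})Q^{1/2}$ gives
\[
|A_{ww'}|\le\sqrt{Q_{ww}Q_{w'w'}}\,\|Q^{-1/2}AQ^{-1/2}\|_F\le2\|Q^{-1/2}AQ^{-1/2}\|_F .
\]
So each $\Phi_e$ is $\frac14$-strongly convex in $\|\cdot\|_\infty$, and its minimizer is unique. With $x_e=\|P^e-P^{e+1}\|_\infty$,
\[
\Phi_e(P^{e+1})\ge\Phi_e(P^e)+x_e^2/8,\qquad \Phi_{e+1}(P^e)\ge\Phi_{e+1}(P^{e+1})+x_e^2/8 .
\]
Adding these gives $x_e^2/4\le\eta[\psi_e(P^e)-\psi_e(P^{e+1})]\le\eta G_ex_e$. Therefore $\psi_e(P^e)-\psi_e(P^{e+1})\le4\eta G_e^2$.

Next, $\Phi_{e+1}(P^{e+1})\ge\Phi_e(P^e)+\eta\psi_e(P^{e+1})$. Summing over $e$,
\[
\Omega(P^1)+\eta\sum_e\psi_e(P^{e+1})\le\Phi_{N+1}(P^{N+1})\le\Omega(P^*)+\eta\sum_e\psi_e(P^*).
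\]
On $\Kcal$ we have $-d\le-\operatorname{tr}P\le\Omega(P)\le0$. Hence $\sum_e[\psi_e(P^{e+1})-\psi_e(P^*)]\le d/\eta$, and the two bounds add up to the claim.
\end{proof}

\end{document}
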